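# One Ratio Fills the Interval: A Short Proof of Sharp CVaR Bounds under Selective Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some outcomes are recorded, the tail risk of a predictor is determined only up to a set. Mansouri recently showed that, for conditional value-at-risk (CVaR) under an outcome-odds restriction, this set is a closed interval whose endpoints are two scalar minima. We prove this theorem in full from one identity and one ratio. The identity places every compatible risk in the interval. The ratio gives a formula for a compatible law with any prescribed risk, so no stability estimate for CVaR and no intermediate value argument is needed. We also shorten the proofs of the accompanying theorems on statistical certification and label acquisition.

## 1 Introduction

A bound on tail risk is most useful when the available evidence cannot improve it. With selectively observed labels, showing this means constructing, for each risk between the bounds, a population that has that risk and produces the recorded data. The main theorem of Mansouri [1, Theorem 1] establishes that such populations exist for CVaR.

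The natural candidates mix a best-case and a worst-case population, but CVaR is not linear in the mixing weight. Suppose that half the labels are observed, half of those are ones, and the hidden rate of ones lies in $[1/4,3/4]$. Predict zero, use zero-one loss, and average the worst half of the losses. The extreme risks are $3/4$ and $1$. The equal mixture has risk $1$, and reaching the midpoint $7/8$ takes odds of $1:3$ on the worst case.

The proof in [1] obtains a suitable weight indirectly, by showing that CVaR varies continuously with the hidden law. We compute the weight instead: its odds are the maximum of a ratio of two known functions.

**Contributions.**

1. **Sharp identification.** We give a short, constructive proof of the sharp interval theorem under its original hypotheses (Section 3 and Appendix A).
2. **Statistical certification.** An exact factorization of the bias and one concentration step prove [1, Theorem 2], with a slightly smaller radius (Section 4).
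3. **Revelation.** The classical exchange argument proves [1, Theorem 3] directly (Section 5).

**Positioning.** The model and the three theorems are Mansouri's. So is the observation, which we reuse, that the label with the larger loss is the same at every cutoff. At a fixed cutoff, the bounds are an instance of Rambachan, Coston and Kennedy [2, Lemma 2.1]. Extremal laws and their mixtures are standard in partial identification [3, 4, 5]. Solving a parametric optimization equation by maximizing a ratio is the fractional-programming device of Jagannathan [6] and Dinkelbach [7]. Our main contribution is to use that device to prove sharpness.

## 2 Selective Labels and Tail Risk

### 2.1 Population and observations

A full-data law $P$ describes covariates $X$, an outcome $Y\in\{0,1\}$ and an observation indicator $S\in\{0,1\}$. The record $O=(X,S,Y^{\rm obs})$, where $Y^{\rm obs}=SY$, has law $P_{\rm obs}$. Put

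$$\pi(x)=P(S=1\mid X=x),\qquad p_s(x)=P(Y=1\mid X=x,S=s).$$

The records determine $\pi$ and $p_1$, but not $p_0$.

**Assumption 1.** For each predictor $f\in\mathcal F$ and label $y$, the loss $\ell(f(x),y)\in[0,1]$ is measurable in $x$. Also, $\pi(X)\ge\pi_{\min}>0$ almost surely.

Fix $\alpha\in(0,1)$ and let $\beta=1-\alpha$. As in [1], CVaR is defined by the Rockafellar–Uryasev formula [8]:

$$\rho_P(f)=\inf_{\eta\in[0,1]}G_P(\eta),\qquad G_P(\eta)=\eta+\beta^{-1}\mathbb E_P\big[(\ell(f(X),Y)-\eta)_+\big].$$

Cutoffs $\eta$ always range over $[0,1]$.

### 2.2 Sensitivity model

For $1\le\Gamma<\infty$, let

$$q_-(p)=\frac{p}{p+\Gamma(1-p)},\qquad q_+(p)=\frac{\Gamma p}{1-p+\Gamma p}.$$

A law is *compatible* if it induces $P_{\rm obs}$ and satisfies $q_-(p_1)\le p_0\le q_+(p_1)$ almost surely on $\{\pi<1\}$. We write this range as $[p^\circ-h,\ p^\circ+h]$, with midpoint $p^\circ(x)$ and half-width $h(x)\ge0$.

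## 3 The Sharp CVaR Interval

Fix $f$. Let $a^y_\eta(x)=(\ell(f(x),y)-\eta)_+$ and $d_\eta=a^1_\eta-a^0_\eta$. A hidden case has mean excess loss $a^0_\eta+p_0d_\eta$. Over the allowed range of $p_0$, its minimum and maximum are

$$b^L_\eta=a^0_\eta+p^\circ d_\eta-h|d_\eta|,\qquad b^U_\eta=a^0_\eta+p^\circ d_\eta+h|d_\eta|.\tag{1}$$

These are the envelopes of [1], written about the midpoint. For $\sigma\in\{L,U\}$, set

$$m^\sigma_\eta=\mathbb E_{\rm obs}\big[Sa_\eta^{Y^{\rm obs}}(X)+(1-S)b^\sigma_\eta(X)\big],$$

and define $L_\eta=\eta+m^L_\eta/\beta$ and $U_\eta=\eta+m^U_\eta/\beta$.

**Theorem 1 (Sharp interval; [1, Theorem 1]).** *Let Assumption 1 hold, and let $f\in\mathcal F$ and $1\le\Gamma<\infty$. The minima $\rho^L(f)=\min_\eta L_\eta$ and $\rho^U(f)=\min_\eta U_\eta$ exist, and*

$$\{\rho_P(f):P\text{ compatible}\}=[\rho^L(f),\rho^U(f)].$$

Appendix A contains the whole proof. To obtain a risk $r\in[\rho^L,\rho^U)$, it mixes the worst and best cases with odds

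$$w=\max_\eta\frac{r-L_\eta}{U_\eta-r}.\tag{2}$$

At each cutoff, the ratio is the least value of $w$ for which the mixture's objective reaches $r$. Taking the maximum lifts the whole objective to at least $r$ and leaves it touching $r$, so the CVaR is exactly $r$. In the introductory example with $r=7/8$, the ratio is $(1-2\eta)/(3-2\eta)$, whose maximum is $1/3$.

The original proof [1, Appendix A] begins with lemmas on kernel representations and common extremal kernels. It then proves a stability inequality for infima, deduces a Lipschitz bound for CVaR in the hidden kernel, and applies the intermediate value theorem along a mixture path. Here one identity supplies what is needed from the two lemmas, and (2) replaces the three later steps.

## 4 Estimating the Endpoints

Partition $n$ independent records into fixed folds $I_1,\dots,I_K$ of sizes $n_k$, with $n_{\min}=\min_k n_k\ge1$. Fit $\hat p_k\in[0,1]$ and $\hat\pi_k\in[\pi_{\min}/2,1]$ without using fold $k$. Let $b^\sigma_\eta(p)$ denote (1) with $p$ in place of $p_1$, and let $\dot b^\sigma_\eta$ be its derivative in $p$. The score and estimator of [1] are

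$$\phi^{\sigma,k}_{f,\eta}=Sa_\eta^{Y^{\rm obs}}+(1-S)b^\sigma_\eta(\hat p_k)+S\frac{1-\hat\pi_k}{\hat\pi_k}\,\dot b^\sigma_\eta(\hat p_k)\,(Y^{\rm obs}-\hat p_k),$$

$$\hat\rho^\sigma(f)=\inf_\eta\Big\{\eta+\frac1{n\beta}\sum_k\sum_{i\in I_k}\phi^{\sigma,k}_{f,\eta}(O_i)\Big\}.$$

As in [1], assume that the score classes are pointwise separable, so that suprema are measurable. With independent uniform signs $\zeta_i$, put

$$\hat R^\sigma_k=\mathbb E_\zeta\sup_{f,\eta}\Big|\frac1{n_k}\sum_{i\in I_k}\zeta_i\phi^{\sigma,k}_{f,\eta}(O_i)\Big|,\qquad \hat R=\max_\sigma\sum_k\frac{n_k}n\hat R^\sigma_k,\qquad B=1+\frac{2\Gamma}{\pi_{\min}}.$$

**Theorem 2 (Uniform certification; cf. [1, Theorem 2]).** *Let Assumption 1 hold and let $\delta\in(0,1)$. Suppose that, outside an event of probability at most $\delta_\nu$, every fold satisfies $\|\hat p_k-p_1\|_{L^2(P_X)}\le r_p$ and $\|\hat\pi_k-\pi\|_{L^2(P_X)}\le r_\pi$. Then, with probability at least $1-\delta-\delta_\nu$,*

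$$\sup_{f,\sigma}|\hat\rho^\sigma(f)-\rho^\sigma(f)|\le\frac1\beta\left[2\hat R+6B\sqrt{\frac{\log(2K/\delta)}{2n_{\min}}}+\Gamma(\Gamma-1)r_p^2+\frac{2\Gamma}{\pi_{\min}}r_pr_\pi\right].$$

The radius in [1] is the same with $4K$ in place of $2K$. Appendix B treats both endpoints as exponential tilts, of the form used for mean risk in [9]. The bias then factors exactly, without second derivatives or a Taylor remainder.

## 5 Revealing Hidden Outcomes

Fix $f$ and $\eta$, and reveal a measurable fraction $\lambda(x)\in[0,1]$ of the hidden labels. In the retained-sensitivity model of [1], the revealed cases have a known outcome rate $p_A$, and the remaining cases keep the original bounds. Thus $b^\sigma_\eta$ becomes $\lambda(a^0_\eta+p_Ad_\eta)+(1-\lambda)b^\sigma_\eta$. The gap between the upper and lower objectives is therefore

$$W(\lambda)=\mathbb E[(1-\lambda)\tau],\qquad \tau=2(1-\pi)h|d_\eta|/\beta.$$

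**Theorem 3 (Minimum-cost revelation; [1, Theorem 3]).** *Let $c\ge0$ be an integrable cost and let $\varepsilon\ge0$. Then $\mathbb E[c\lambda]$ has a minimizer $\lambda^\star$ subject to $W(\lambda)\le\varepsilon$. It can be chosen to use locations with $c=0<\tau$ first and, for some $t\in[0,\infty]$, to satisfy the following on $\{c>0\}$: it equals $1$ where $\tau/c>t$, equals $0$ where $\tau/c<t$, and may be fractional on ties.*

Appendix C proves this by the exchange argument of Neyman and Pearson [10].

## 6 Limitations

The original proof of Theorem 1, the only other one we know, is already elementary. Our laws lie on the same segment of mixtures as its laws do. The gain is a shorter argument and an explicit mixing weight, and outcomes must still be binary. The savings in Theorems 2 and 3 come from standard techniques. We do not reprove the auxiliary results of [1], such as its complexity rates and its dual formula for the optimal cost.

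## 7 Conclusion

Sharpness of the CVaR interval does not require studying how CVaR changes with the hidden law. Every compatible objective lies between two attainable ones, and a single ratio identifies the mixture of those two that has a given risk.

## References

1. E. M. Mansouri. Hidden tails: Certifying tail-risk claims under selective labels. *NeurIPS*, 2026. arXiv:2611.12713.
2. A. Rambachan, A. Coston and E. H. Kennedy. Robust design and evaluation of predictive algorithms under unobserved confounding. arXiv:2212.09844, version of May 2024.
3. C. F. Manski. *Partial Identification of Probability Distributions*. Springer, 2003.
4. J. Stoye. Partial identification of spread parameters. *Quantitative Economics* 1:323–357, 2010.
5. M. A. Masten and A. Poirier. Identification of treatment effects under conditional partial independence. *Econometrica* 86:317–351, 2018.
6. R. Jagannathan. On some properties of programming problems in parametric form pertaining to fractional programming. *Management Science* 12:609–615, 1966.
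7. W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13:492–498, 1967.
8. R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26:1443–1471, 2002.
9. J. A. Steingrimsson, S. E. Robertson and I. J. Dahabreh. Sensitivity analysis for studies transporting prediction models. arXiv:2306.08084, 2023.
10. J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A* 231:289–337, 1933.
11. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
12. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press, 1989.

## Appendix A. Population Identification

*Proof of Theorem 1.* By bounded convergence, $L_\eta$ and $U_\eta$ are continuous in $\eta$, so their minima exist.

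**The identity.** Let $\xi(x)=1$ if $\ell(f(x),1)\ge\ell(f(x),0)$, and $\xi(x)=-1$ otherwise. Since $z\mapsto(z-\eta)_+$ is nondecreasing, $\xi d_\eta=|d_\eta|$ for every $\eta$. Every compatible law has

$$p_0=p^\circ+(2u-1)\xi h$$

for some measurable $u(x)\in[0,1]$. Conversely, every such $u$ gives a compatible law: draw a record from $P_{\rm obs}$ and, if $S=0$, draw $Y\sim\operatorname{Bernoulli}(p_0(X))$. By (1), $a^0_\eta+p_0d_\eta=(1-u)b^L_\eta+ub^U_\eta$. Conditioning on $(X,S)$ therefore gives

$$G_P(\eta)=L_\eta+\beta^{-1}\mathbb E_{\rm obs}\big[(1-S)\,u\,(b^U_\eta-b^L_\eta)\big].\tag{A.1}$$

The right side is nondecreasing in $u$, and equals $L_\eta$ at $u\equiv0$ and $U_\eta$ at $u\equiv1$. Hence every compatible risk lies in $[\rho^L,\rho^U]$, and $u\equiv1$ attains $\rho^U$.

**The ratio.** Let $\rho^L\le r<\rho^U$. The denominator in (2) is positive, so the ratio is continuous and its maximum $w$ exists. Evaluating at a minimizer of $L_\eta$ shows that $w\ge0$. Take the constant $u\equiv w/(1+w)$. By (A.1), $G_P(\eta)=(L_\eta+wU_\eta)/(1+w)$, so

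$$G_P(\eta)-r=\frac{U_\eta-r}{1+w}\left(w-\frac{r-L_\eta}{U_\eta-r}\right).$$

This is nonnegative for all $\eta$ and vanishes at a maximizer in (2). Thus $\rho_P(f)=r$. ∎

## Appendix B. Statistical Certificates

We use two standard inequalities for $m$ independent, identically distributed observations.

- *Symmetrization* [11, Lemma 2.3.1]. For a bounded, pointwise separable class, the expected supremum of the absolute difference between sample and population means is at most twice the expected absolute empirical Rademacher complexity.
- *Bounded differences* [12]. If replacing one observation changes $V$ by at most $C/m$, then $V\le\mathbb EV+C\sqrt{\log(1/\kappa)/(2m)}$ with probability at least $1-\kappa$.

*Proof of Theorem 2.* **Bias.** Fix $f,\eta,\sigma,k$ and drop these indices. With $\xi$ as in Appendix A, put $\gamma=\Gamma^{\xi}$ if $\sigma=U$ and $\gamma=\Gamma^{-\xi}$ if $\sigma=L$. Let $D(p)=1+(\gamma-1)p$. Then

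$$b(p)=a^0+\frac{\gamma p\,d}{D(p)},\qquad \dot b(p)=\frac{\gamma d}{D(p)^2}.$$

Since $D$ lies between $1$ and $\gamma$, we have $|\dot b|\le\Gamma$ and $|\gamma-1|/D\le\Gamma-1$. Also $a^y,b\in[0,1]$, so $|\phi|\le B$. With $e=\hat p-p_1$, subtracting the two fractions gives

$$b(\hat p)-b(p_1)=\frac{\gamma d\,e}{D(\hat p)D(p_1)}=\dot b(\hat p)\,e\left(1+\frac{(\gamma-1)e}{D(p_1)}\right).$$

For fixed fits, the bias of the score at a fresh record, given $X$, is therefore

$$(1-\pi)\{b(\hat p)-b(p_1)\}-\pi\frac{1-\hat\pi}{\hat\pi}\dot b(\hat p)e
=\dot b(\hat p)\,e\left[\frac{(1-\pi)(\gamma-1)}{D(p_1)}\,e+\frac{\hat\pi-\pi}{\hat\pi}\right].$$

When the assumed error bounds hold, Cauchy–Schwarz gives, for all indices,

$$|\mathbb E_{\rm obs}\phi-m^\sigma_\eta|\le\Gamma(\Gamma-1)r_p^2+2\Gamma r_pr_\pi/\pi_{\min}.\tag{B.1}$$

**Fluctuation.** Fix $k$ and $\sigma$, and condition on the data and randomness used for the $k$th fits. Let

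$$Z^\sigma_k=\sup_{f,\eta}\Big|\frac1{n_k}\sum_{i\in I_k}\phi^{\sigma,k}_{f,\eta}(O_i)-\mathbb E_{\rm obs}\phi^{\sigma,k}_{f,\eta}\Big|.$$

By symmetrization, $V=Z^\sigma_k-2\hat R^\sigma_k$ has nonpositive mean. Replacing one record changes $V$ by at most $6B/n_k$. Hence

$$Z^\sigma_k\le2\hat R^\sigma_k+6B\sqrt{\frac{\log(2K/\delta)}{2n_k}}\tag{B.2}$$

fails with conditional, and thus unconditional, probability at most $\delta/(2K)$.

Take a union bound over the $2K$ pairs $(k,\sigma)$ and the failure of the assumed error bounds. Add (B.1) to (B.2), average with weights $n_k/n$, and divide by $\beta$. The empirical and population objectives then differ by at most the stated radius at every $f,\eta,\sigma$. So do their infima over $\eta$. ∎

## Appendix C. Revelation

*Proof of Theorem 3.* The constraint is $\mathbb E[\tau\lambda]\ge A$, where $A=(\mathbb E\tau-\varepsilon)_+$. On $\{\tau>0\}$, let $\nu=\tau\,dP_X$ and $R=c/\tau$. Put $v=\inf\{z\ge0:\nu(R\le z)\ge A\}$, with $\inf\varnothing=\infty$. Then $\nu(R<v)\le A\le\nu(R\le v)$. So, for some $\theta\in[0,1]$, the policy

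$$\lambda^\star=\mathbf 1\{R<v\}+\theta\,\mathbf 1\{R=v\},$$

extended by zero on $\{\tau=0\}$, satisfies $\mathbb E[\tau\lambda^\star]=A$. It has the stated form with $t=1/v$.

Let $\lambda$ be feasible. If $v<\infty$, then $(c-v\tau)(\lambda-\lambda^\star)\ge0$ pointwise, and hence

$$\mathbb E[c\lambda]-\mathbb E[c\lambda^\star]\ge v\,(\mathbb E[\tau\lambda]-A)\ge0.$$

If $v=\infty$, then $A=\mathbb E\tau$, and feasibility forces $\lambda\ge\mathbf 1\{\tau>0\}=\lambda^\star$ almost surely. In both cases $\lambda^\star$ is optimal. ∎
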